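\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ft}{\tilde f}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gd}{\mathcal{G}_\delta}

\begin{document}

\title{Non-convex stochastic optimization using smoothing functions:\\
the rate $T^{-2/7}$ is optimal in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study the cost of approaching a stationary point of a locally Lipschitz function that is accessed only through stochastic gradients of a smoothing function. In the model of Giovannelli, Tan, and Vicente, each call uses a smoothing parameter $\mu$, which we take in $(0,1]$. The errors in values and subgradients are $O(\mu)$, the gradient Lipschitz constant is $O(1/\mu)$, and the second moment is $O(1/\mu^2)$. For the squared norm of a nearby subgradient, they obtain rates arbitrarily close to $T^{-2/7}$. We prove that no randomized method has a better dimension-free exponent in this model: coming within a fixed distance of an $\eps$-stationary point takes $\Theta(\eps^{-7})$ calls as $\eps\downarrow0$. The lower bound holds when the smoothing function is the ordinary average over a ball. It also counts only the calls with $\mu=O(\eps)$, so coarser smoothing levels cannot reduce the order of the work at the finest one. We extend the result to other growth exponents for the second moment and the subgradient error. The optimal complexity drops to $\Theta(\eps^{-6})$ for uniformly weakly convex smoothing functions, and to $\Theta(\eps^{-5})$ for mean-square smooth estimators that can be evaluated at two points.

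\section{Introduction}
A common way to minimize a non-smooth function is to replace it by a family of smooth approximations and to refine the approximation as the iteration proceeds. We consider this approach for the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}~f(x),
\end{equation}
where $f$ is locally Lipschitz, bounded below, and possibly non-convex. The approximations are smoothing functions in the following sense (see~\cite{Chen,GTV}).

\begin{definition}
A smoothing function of $f$ is a family $\ft(\cdot,\mu)$, $\mu>0$, of continuously differentiable functions such that $\ft(x',\mu)\to f(x)$ whenever $x'\to x$ and $\mu\downarrow0$.
\end{definition}

Motivated by stochastic compositional problems, Giovannelli, Tan, and Vicente~\cite{GTV} introduced the smoothing stochastic gradient (SSG) method. It takes stochastic gradient steps on $\ft(\cdot,\mu_k)$ while $\mu_k$ decreases to zero. Their non-convex guarantee concerns Clarke subgradients at points near the iterates, so we measure stationarity by
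\[
\Gd(x)\;=\;\min\{\|v\|:\ v\in\partial f(y),\ \|y-x\|\le\delta\}.
\]
By~\cite[Corollary 3.3]{GTV}, for a suitable fixed $\delta$, the quantity $\min_{k\le T}\E[\Gd(x_k)^2]$ decays at a rate arbitrarily close to $T^{-2/7}$.

The exponent has a simple origin. Accuracy $\eps$ calls for $\mu\approx\eps$, where the gradient Lipschitz constant is $L\approx\eps^{-1}$ and the second moment is $\sigma^2\approx\eps^{-2}$. Stochastic gradient descent then uses $L\sigma^2\eps^{-4}\approx\eps^{-7}$ calls. This count pays the price of the finest level for the entire descent, although every decrease of $f$ much larger than $\mu$ is already present in $\ft(\cdot,\mu)$. One might therefore expect a method that moves between smoothing levels to do much better. We show that in the worst case it cannot.

\subsection{Short review of lower bounds for stationary points}
For an $L$-smooth function with initial gap $\Delta$, Carmon et al.~\cite{CDHS} proved that $\Omega(L\Delta\eps^{-2})$ exact gradients are needed to find an $\eps$-stationary point. Their hard function is a \emph{zero-chain}, whose coordinates can only be discovered one at a time. Arjevani et al.~\cite{ACDFSW} hid each new coordinate behind a Bernoulli variable and obtained $\Omega(L\Delta\sigma^2\eps^{-4})$, matching the upper bound of~\cite{GL}. Under mean-square smoothness they obtained the exponent $3$, matching~\cite{SPIDER}. Fazla et al.~\cite{FKUH} treat a variance that grows with the distance traveled.

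For general Lipschitz functions, Kornowski and Shamir~\cite{KS} showed that making $\Gd$ small has no dimension-free guarantee. If one takes the convex hull of nearby subgradients (Goldstein stationarity), the complexity is $\Theta(\delta^{-1}\eps^{-3})$, both with stochastic gradients~\cite{CMO} and with exact ones~\cite{Kor}.

These results do not settle the complexity in the model of~\cite{GTV}. In particular, one cannot substitute $L=\sigma=1/\eps$ in~\cite{ACDFSW}. For small $\eps$, the resulting function has no admissible smoothing function at all (Remark~\ref{rem:obstruction}).

\subsection{Oracles with a smoothing or bias parameter}
Hu et al.~\cite{HPGS} studied convex problems with a gradient oracle whose bias and variance are governed by one parameter. For bias $\mu$ and variance $\mu^{-2}$ they found the minimax rate $T^{-1/4}$, which is also the convex rate of~\cite{GTV}. Non-convex upper bounds for oracles with controllable bias appear in~\cite{BP,LT}, and Shyam and Bullins~\cite{SB} give non-convex lower bounds for a fixed bias. In the present model, the parameter also governs the gradient Lipschitz constant, and the expected replies must be gradients of uniform approximations of $f$.

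Averaging over a ball is a standard smoothing technique~\cite{DBW}, and is an instance of the mollifier construction in~\cite[Section 2]{GTV}. Decreasing its radius in stages is known as graduated optimization. This strategy has global guarantees under additional assumptions on the minimizers of successive levels~\cite{HLS}.

\subsection{Optimality of the non-convex rate---our contribution}
Under the assumptions of~\cite{GTV}, imposed for $\mu\in(0,1]$ and recalled in Section~\ref{sec:model}, we show that for fixed $\delta>0$ and small $\eps$ the dimension-free complexity of reaching $\Gd\le\eps$ is
\[
\Theta\big(\Delta\,C_0\,G^2E_2^3\,\eps^{-7}\big),
\]
with absolute constants (Corollary~\ref{cor:main}). Here $C_0/\mu$, $G^2/\mu^2$, and $E_2\mu$ bound the gradient Lipschitz constant, the second moment, and the subgradient error. If the last two bounds are replaced by $G^2/\mu^{2q}$ and $E_2\mu^\gamma$, with $q\in[0,1]$ and $\gamma\in(0,1]$, the optimal exponent is $4+(1+2q)/\gamma$. The lower bound (Theorem~\ref{thm:lower}) uses the ball average and its usual estimator, and it allows any prescribed number of additional calls at coarser levels. Corollary~\ref{cor:tradeoff} treats the gradient of the smoothing function itself. Appendix~\ref{app} determines the gains from weak convexity and from variance reduction; the latter is proposed as future work in~\cite{GTV}.

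The proof has two main ingredients. The first is a zero-chain arranged as a binary tree. It is a sum of layers of decreasing curvature, and only the roughest layer reveals new coordinates. The second is an auxiliary variable $w$ whose norm switches off the rough layers. In high dimension, a random perturbation of radius $\mu$ forces $\|w\|>\mu/2$ with high probability. Averaging therefore produces the required smoothness and removes the useful information at the same time. We take the random rotation and the soft projection from~\cite{CDHS}, and the Bernoulli masking from~\cite{ACDFSW}. A radial term of linear growth also appears in~\cite{CMO}.

Our results concern the general oracle model of~\cite[Section 3]{GTV}. They do not restrict methods that use further structure of a particular composition. The hard instance depends on $\eps$, and its dimension is polynomial in $1/\eps$ when the total number of calls is.

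\section{The smoothing oracle}\label{sec:model}
\subsection{Methods and assumptions}
We fix exponents $q\in[0,1]$ and $\gamma\in(0,1]$, positive constants $\Delta,G,C,C_0,C_1,E_2,\delta$, and a constant $E_1\ge0$. We call these the \emph{problem constants}. An \emph{instance} consists of a dimension $n$, a locally Lipschitz $f:\R^n\to\R$ with $f(0)-\inf f\le\Delta$, a smoothing function $\ft$, and a gradient estimator $g(x,\xi,\mu)$. The following assumptions are imposed for all $x\in\R^n$ and all $\mu,\mu'\in(0,1]$. The first one describes the estimator.

\begin{assumption}[Mean and second moment]\label{as:noise}
$\E[g(x,\xi,\mu)]=\nabla_x\ft(x,\mu)$ and $\E[\|g(x,\xi,\mu)\|^2]\le G^2/\mu^{2q}$.
\end{assumption}

The next two describe how accuracy is exchanged for smoothness.

\begin{assumption}[Accuracy of the values]\label{as:acc}
$|f(x)-\ft(x,\mu)|\le C\mu$ and $|\ft(x,\mu)-\ft(x,\mu')|\le C_1|\mu-\mu'|$.
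\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
The map $\nabla_x\ft(\cdot,\mu)$ is $(C_0/\mu)$-Lipschitz.
\end{assumption}

The last one transfers stationarity from $\ft$ to $f$.

\begin{assumption}[Accuracy of the gradients]\label{as:sub}
There are $y$ and $v\in\partial f(y)$ with $\|y-x\|\le E_1\mu^\gamma$ and $\|\nabla_x\ft(x,\mu)-v\|\le E_2\mu^\gamma$.
\end{assumption}

For $q=\gamma=1$, these are Assumptions 3.1--3.3, 3.6, 3.8, and 3.9 of~\cite{GTV}. The other exponents are also of interest. The case $q=0$ is that of a uniformly bounded second moment. For $\gamma$, consider $f(x)=|x^2|$ on $\R$, with $|t|$ replaced by $t^2/\mu+\mu/4$ for $|t|\le\mu/2$ as in~\cite{GTV}. At $x=\sqrt\mu/2$ the smoothed derivative is $\sqrt\mu/2$, while $f'(y)=\sqrt\mu+2(y-x)$. Thus Assumption~\ref{as:sub} forces $\gamma\le1/2$ in this example.

A \emph{method} knows $n$ and the problem constants. At call $k$ it chooses $(x_k,\mu_k)\in\R^n\times(0,1]$ as a measurable function of the past replies and its own randomness. It then receives $g(x_k,\xi_k,\mu_k)$ for a fresh sample $\xi_k$. At the end it returns a point $\hat x$. We write $\mathcal T(\eps)$ for the least number of calls with which some method achieves $\Prob(\Gd(\hat x)\le\eps)\ge1/2$ on every instance, in every dimension, that satisfies Assumptions~\ref{as:noise}--\ref{as:sub}.

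\begin{remark}\label{rem:obstruction}
Assumptions~\ref{as:noise} and~\ref{as:acc} imply
\begin{equation}\label{eq:holder}
|f(x)-f(x')|\;\le\;2C\mu+G\mu^{-q}\|x-x'\|.
\end{equation}
Hence a decrease of constant size requires a displacement of constant size. For $L\approx1/\eps$, the chain of~\cite{CDHS,ACDFSW} has about $\eps^{-3}$ orthogonal links of length about $\eps^2$. It decreases by a constant over a distance $O(\sqrt\eps)$, which~\eqref{eq:holder} excludes.

The same inequality explains the restriction to $\mu\le1$. The assumptions in~\cite{GTV} are written for all $\mu>0$, but the schedules in its rate results use only $\mu_k\le1$. With $q=1$ and unbounded $\mu$, inequality~\eqref{eq:holder} would exclude even $f(x)=|x|$.
\end{remark}

\subsection{Rate with a fixed smoothing parameter}
When the budget is known, the standard analysis of~\cite{GL} applies to SSG with constant parameters. We record the bound that we will match.

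\begin{proposition}\label{prop:upper}
Let Assumptions~\ref{as:noise}--\ref{as:smooth} hold, and let $\mu\in(0,1]$ satisfy $2C\mu\le\Delta$. Run $x_{k+1}=x_k-\alpha g(x_k,\xi_k,\mu)$ from $x_1=0$ with $\alpha=2(\Delta\mu^{1+2q}/(C_0G^2T))^{1/2}$, and let $\hat x$ be uniform among $x_1,\dots,x_T$. Then
\[
\E[\|\nabla_x\ft(\hat x,\mu)\|^2]\;\le\;2\left(\frac{\Delta C_0G^2}{\mu^{1+2q}\,T}\right)^{1/2}.
\]
If also Assumption~\ref{as:sub} holds and $E_1\mu^\gamma\le\delta$, then $\Gd(\hat x)\le\|\nabla_x\ft(\hat x,\mu)\|+E_2\mu^\gamma$.
\end{proposition}
\begin{proof}
Assumptions~\ref{as:noise} and~\ref{as:smooth} give
\[
\E[\ft(x_{k+1},\mu)]\le\E[\ft(x_k,\mu)]-\alpha\,\E[\|\nabla_x\ft(x_k,\mu)\|^2]+\frac{\alpha^2C_0G^2}{2\mu^{1+2q}}.
\]
Sum over $k$, use $\ft(0,\mu)-\inf\ft(\cdot,\mu)\le\Delta+2C\mu\le2\Delta$, and divide by $\alpha T$. The last statement is the triangle inequality.
\end{proof}

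\section{A chain with many scales}\label{sec:chain}
In this section we build the hard function in normalized units. The letter $\kappa$ denotes a constant that depends only on $\gamma$ and may change between occurrences. For a function $\varphi$ with locally Lipschitz gradient, $\|\nabla^2\varphi(x)\|$ means the local Lipschitz constant of $\nabla\varphi$ at $x$. Fix an integer $r\ge1$ and put
\[
\eta=\frac\gamma4,\qquad N=2^r,\qquad S=N^\eta,\qquad
\ell_j=2^{(1-\eta)j},\qquad m_j=\frac{\ell_j^2}{2^j}=2^{(1-2\eta)j}.
\]

\subsection{The chain and its layers}
We fix two nondecreasing $C^\infty$ functions $s$ and $\rho$ on $\R$. The step $s$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The ramp $\rho$ equals $0$ on $(-\infty,1/2]$ and $3$ on $[3,\infty)$, and satisfies $\rho'\ge1$ on $[1,2]$. Then $\Phi(t)=3\rho((t+5)/3)$ takes values in $[0,9]$, and $\Phi'\ge1$ on $[-2,1]$.

For $y\in\R^{2^{j+1}}$, write $y=(y^-,y^+)$ with $y^\pm\in\R^{2^j}$. Let $a$ and $b$ be the last coordinates of $y^-$ and $y^+$, respectively. Given $\varphi:\R^{2^j}\to\R$, define
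\[
(\mathcal A_j\varphi)(y)=\big(1-s(a/\ell_j)\big)\varphi(y^-)+s(a/\ell_j)\,\varphi(y^+).
\]
Let $h_0=9$ and $h_{j+1}=2h_j+6\ell_j$. Starting from $K_0=B_0=\Phi$, set
\[
B_{j+1}(y)=h_j\,s(a/\ell_j)+\ell_j\,\rho(a/\ell_j)+\ell_j\,\rho(b/\ell_j),
\qquad K_{j+1}=\mathcal A_jK_j+B_{j+1}.
\]
Thus the coordinate $a$ hands control from the first half of the chain to the second. The next lemma shows that no slope is lost in doing so.

\begin{lemma}\label{lem:chain}
For every $j$, the function $K_j$ is nondecreasing in each coordinate, and $0\le K_j\le h_j\le\kappa2^j$. If all coordinates of $y\in\R^{2^j}$ are at least $-2$ and the last one is at most $\ell_j$, then some index $i$ satisfies $\partial_iK_j(y)\ge1$ and $y_i\le2\ell_j$.
\end{lemma}
\begin{proof}
We have $h_j/2^j=9+3\sum_{i<j}2^{-\eta i}\le\kappa$. The other claims hold for $j=0$, and we proceed by induction. The bound $0\le K_{j+1}\le2h_j+6\ell_j$ is immediate. Let $e_a,e_b$ be the coordinate vectors of $a,b$. Then
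\begin{align*}
\nabla K_{j+1}(y)={}&\big((1-s(a/\ell_j))\nabla K_j(y^-),\ s(a/\ell_j)\nabla K_j(y^+)\big)\\
&+\frac{s'(a/\ell_j)}{\ell_j}\big(h_j+K_j(y^+)-K_j(y^-)\big)e_a+\rho'(a/\ell_j)e_a+\rho'(b/\ell_j)e_b .
\end{align*}
Every term is entrywise nonnegative. This proves monotonicity, and it suffices to find the required entry in one term.

If $a\le\ell_j$, then $s(a/\ell_j)=0$, and the induction hypothesis applies to $y^-$. If $\ell_j<a\le2\ell_j$, then $\rho'(a/\ell_j)\ge1$. If $a>2\ell_j$ and $b\le\ell_j$, then $s(a/\ell_j)=1$, and the induction hypothesis applies to $y^+$. In the remaining case, $\ell_j<b\le\ell_{j+1}\le2\ell_j$, so $\rho'(b/\ell_j)\ge1$.
\end{proof}

Since the operators $\mathcal A_j$ are linear, the chain splits into layers:
\[
K_r=\sum_{j=0}^r\Lambda_j,\qquad \Lambda_j=\mathcal A_{r-1}\cdots\mathcal A_jB_j\quad(j<r),\qquad\Lambda_r=B_r.
\]
For $y\in\R^N$, let $y_{\le m}$ be obtained by setting all coordinates after the $m$-th to zero. Let $O_m$ be the open set $\{y:|y_i|<1/2\text{ for all }i>m\}$. Higher layers have smaller curvature, and only $\Lambda_0$ depends on a coordinate that has not yet been used.

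\begin{lemma}\label{lem:layers}
For $0\le j\le r$,
\begin{equation}\label{eq:layers}
0\le\Lambda_j\le\kappa2^j,\qquad
\|\nabla\Lambda_j\|\le\kappa\frac{2^j}{\ell_j}=\kappa2^{\eta j},\qquad
\|\nabla^2\Lambda_j\|\le\kappa\frac{2^j}{\ell_j^2}=\frac\kappa{m_j}.
\end{equation}
If $0\le m<N$ and $y\in O_m$, then $\Lambda_j(y)=\Lambda_j(y_{\le m})$ for $j\ge1$, and $\Lambda_0(y)=\Lambda_0(y_{\le m+1})$.
\end{lemma}
\begin{proof}
The function $B_j$ satisfies~\eqref{eq:layers}, because $h_j\le\kappa2^j$ and $\ell_j\le2^j$. Suppose that $0\le\varphi\le M_0$, $\|\nabla\varphi\|\le M_1$, and $\|\nabla^2\varphi\|\le M_2$. The two weights in $\mathcal A_i$ are nonnegative and sum to one. By the product rule, the corresponding bounds for $\mathcal A_i\varphi$ are
\[
M_0,\qquad M_1+\frac{\kappa M_0}{\ell_i},\qquad M_2+\frac{\kappa M_1}{\ell_i}+\frac{\kappa M_0}{\ell_i^2}.
\]
Apply this for $i=j,\dots,r-1$. Since $\sum_{i\ge j}\ell_i^{-1}\le3/\ell_j$, we obtain~\eqref{eq:layers} with a constant independent of $r$.

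For $j\ge1$, the layer $\Lambda_j$ depends on $y_i$ only through expressions $s(y_i/\ell_k)$ and $\rho(y_i/\ell_k)$. These vanish when $|y_i|<1/2$, which proves the claim for these layers. Next, $\Lambda_0(y)=\sum_iW_i(y)\Phi(y_i)$, where each $W_i$ is a product of weights from the operators $\mathcal A_k$. In particular, $W_i(y)=W_i(y_{\le m})$ on $O_m$. For $i\ge2$, let $2^k$ be the largest power of two dividing $i-1$. Then $i-1$ ends the first half of a block of length $2^{k+1}$, and $i$ lies in its second half. Hence $W_i$ contains the factor $s(y_{i-1}/\ell_k)$, and $W_i=0$ on $O_m$ for $i\ge m+2$.
\end{proof}

\subsection{Storing the smoothing parameter in a variable}
We now let an auxiliary variable $w\in\R^{n_2}$ switch off the layers. Fix $\tau\ge S$, and define
\[
\theta_j(w)=1-s\Big(\frac{\|w\|}{\tau m_j}\Big),\qquad d(y)=\big(\max\{0,-1-y_i\}\big)_{i=1}^N,
\]
\begin{equation}\label{eq:H}
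H(y,w)=\sqrt{1+\|d(y)\|^2+\|w\|^2/\tau^2}+\sqrt{\tau^2+\|w\|^2}-\sum_{j=0}^r\theta_j(w)\Lambda_j(y).
\end{equation}
The first square root rules out stationary points with very negative coordinates, and the second rules out those with large $w$. We will repeatedly use the map $\chi(v)=v/\sqrt{1+\|v\|^2}$. Its Jacobian is $(I-\chi\chi^\top)/\sqrt{1+\|v\|^2}$, which has norm at most $(1+\|v\|^2)^{-1/2}$ and is $3$-Lipschitz.

\begin{lemma}\label{lem:H}
The function $H$ has the following properties.
\begin{enumerate}
\item[(a)] $H(0,0)-\inf H\le\kappa N$ and $\|\nabla H\|\le\kappa S$.
\item[(b)] $\|\nabla^2H(y,w)\|\le\kappa\tau/\max\{\tau,\|w\|\}$.
\item[(c)] $\|\nabla H(y,w)-\nabla H(y,w')\|\le\kappa(\|w-w'\|/\tau)^\gamma$.
\item[(d)] If $\|w\|\ge\tau$, then $\|\nabla_wH(y,w)\|\ge1/\sqrt2$. If $\|w\|\le\tau$ and $y_N\le\ell_r$, then some unit vector $v$ satisfies $\langle\nabla_yH(y,w),v\rangle\le-1/\sqrt3$ and $\langle y,v\rangle\le2\ell_r$.
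\end{enumerate}
\end{lemma}
\begin{proof}
The two square roots are minimized at the origin, and the sum in~\eqref{eq:H} lies in $[0,h_r]$. This bounds the gap in (a).

The gradients of the square roots are $\operatorname{diag}(-I,I/\tau)\,\chi\big((d(y),w/\tau)\big)$ and $(0,\chi(w/\tau))$. The map $d$ is $1$-Lipschitz and $\tau\ge1$. Each of these gradients therefore has norm at most $1$, has local Lipschitz constant at most $\tau/\max\{\tau,\|w\|\}$, and is $(1/\tau)$-Lipschitz in $w$. Since $\min\{1,t\}\le t^\gamma$, both terms satisfy the derivative bounds in (a)--(c).

For the remaining terms, note that $\|\nabla\theta_j\|\le\kappa/(\tau m_j)$, $\|\nabla^2\theta_j\|\le\kappa/(\tau m_j)^2$, and $\tau m_j\ge2^{\eta j}m_j=\ell_j$. By~\eqref{eq:layers},
\begin{equation}\label{eq:product}
\|\nabla(\theta_j\Lambda_j)\|\le\kappa2^{\eta j},\qquad
\|\nabla^2(\theta_j\Lambda_j)\|\le\frac\kappa{m_j},\qquad
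\|D_w\nabla(\theta_j\Lambda_j)\|\le\frac{\kappa2^{\eta j}}{\tau m_j}.
\end{equation}
Summing the first bound proves (a). Only indices with $m_j\ge\max\{1,\|w\|/(2\tau)\}$ contribute to the Hessian at $(y,w)$. Since $m_{j+1}/m_j\ge\sqrt2$, summing the second bound over these indices proves (b). By the first and third bounds, the layers contribute to the left side of (c) at most
\[
\kappa\sum_j2^{\eta j}\min\Big\{1,\frac{\|w-w'\|}{\tau m_j}\Big\}
\le\kappa\Big(\frac{\|w-w'\|}\tau\Big)^\gamma\sum_j2^{\eta j}m_j^{-\gamma}.
\]
The last series is bounded, because $2^{\eta j}m_j^{-\gamma}\le2^{-\gamma j/4}$.

For (d), every term of $H$ is nondecreasing in $\|w\|$, since $\Lambda_j\ge0$. The radial derivative of the second square root is at least $1/\sqrt2$ when $\|w\|\ge\tau$. When $\|w\|\le\tau$, all $\theta_j$ equal $1$, and
\[
-\nabla_yH(y,w)=\frac{d(y)}{\sqrt{1+\|d(y)\|^2+\|w\|^2/\tau^2}}+\nabla K_r(y)
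\]
is a sum of two nonnegative vectors. If all $y_i\ge-2$, take $v=e_i$ with $i$ from Lemma~\ref{lem:chain}. Otherwise $\|d(y)\|>1$, and we take $v=d(y)/\|d(y)\|$. Then $\langle y,v\rangle\le0$, and the first vector has inner product at least $1/\sqrt3$ with $v$.
\end{proof}

\subsection{Hiding the coordinates}
To handle arbitrary randomized methods, we use a rotation and a soft projection as in~\cite{CDHS,ACDFSW}. Let $\beta=2(\kappa S+1)$, with $\kappa\ge1$ from Lemma~\ref{lem:H}(a), and let $R\ge20\beta\ell_r$. For $z\in\R^{n_1}$, put
\[
\omega(z)=\sqrt{1+\|z\|^2/R^2},\qquad \pi(z)=z/\omega(z)=R\chi(z/R).
\]
Given $U=(u_1,\dots,u_N)\in\R^{n_1\times N}$, define
\begin{align*}
F_U(z,w)&=H(U^\top\pi(z),w)+\beta R\,\omega(z),\\
Z_U(z)&=\Lambda_0(U^\top\pi(z)),\qquad M_U(z,w)=F_U(z,w)+\theta_0(w)Z_U(z).
\end{align*}
Thus $M_U$ is $F_U$ with the layer $\Lambda_0$ removed.

\begin{lemma}\label{lem:F}
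There is $\kappa_0\ge1$, depending only on $\gamma$, such that the following hold whenever $U^\top U=I$.
\begin{enumerate}
\item[(a)] $F_U(0,0)-\inf F_U\le\kappa_0N$, $\|\nabla F_U\|\le\kappa_0S$, and $\|\nabla(\theta_0Z_U)\|\le\kappa_0\mathbf 1\{\|w\|<2\tau\}$.
\item[(b)] $\|\nabla^2F_U(z,w)\|\le\kappa_0\tau/\max\{\tau,\|w\|\}+\kappa_0S/R$.
\item[(c)] $\|\nabla F_U(z,w)-\nabla F_U(z,w')\|\le\kappa_0(\|w-w'\|/\tau)^\gamma$.
\item[(d)] If $\langle u_N,\pi(z)\rangle\le\ell_r$, then $\|\nabla F_U(z,w)\|>1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Jacobian of $(z,w)\mapsto(U^\top\pi(z),w)$ has norm at most $1$, is $(3/R)$-Lipschitz, and does not depend on $w$. The gradient of $\beta R\omega$ is $\beta\pi/R$, which has norm at most $\beta$ and is $(\beta/R)$-Lipschitz. Also, $\omega$ is minimized at $0$. Parts (a)--(c) now follow from Lemma~\ref{lem:H}, \eqref{eq:product}, and the chain rule.

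For (d), we may assume $\|w\|\le\tau$ by Lemma~\ref{lem:H}(d). Write $\pi=\pi(z)$, $\omega=\omega(z)$, and $y=U^\top\pi$. Then
\[
\nabla_zF_U=\frac1\omega\Big(I-\frac{\pi\pi^\top}{R^2}\Big)U\nabla_yH+\frac{\beta\pi}R.
\]
If $\|\pi\|\ge R/2$, its norm is at least $\beta/2-\|\nabla_yH\|\ge1$. Otherwise $\omega^{-2}=1-\|\pi\|^2/R^2>3/4$. With $v$ from Lemma~\ref{lem:H}(d),
\[
\langle\nabla_zF_U,Uv\rangle=\frac{\langle\nabla_yH,v\rangle}\omega+\langle y,v\rangle\Big(\frac\beta R-\frac{\langle y,\nabla_yH\rangle}{\omega R^2}\Big).
\]
The last factor lies in $[0,2\beta/R]$, since $\|y\|\le R$ and $\|\nabla_yH\|\le\beta$. The right side is therefore at most $-1/2+4\beta\ell_r/R\le-3/10$.
\end{proof}

We bound the information available about $U$ through the following game. In each round, a player chooses two points and receives $\nabla M_U$ at both. When choosing them, the player may declare the round \emph{charged}. In a charged round, the player also sees a fresh coin that equals $1$ with probability $p\in(0,1]$ and $0$ otherwise. If the coin equals $1$, the player receives $\nabla Z_U$ at both points. After the last round, the player chooses one final point.

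\begin{lemma}\label{lem:hide}
Consider a randomized player who always uses at most $Q\ge1$ rounds, of which at most $N/(16p)$ are charged. Let $n_1\ge N+8R^2\log(48NQ)$, and let $U$ be uniform among matrices with orthonormal columns. With probability at least $13/16$, every chosen point $(z,w)$ satisfies $|\langle u_N,\pi(z)\rangle|<1/2$.
\end{lemma}
\begin{proof}
Draw $\lfloor N/(16p)\rfloor$ coins in advance and use them in order. By Markov's inequality, they contain fewer than $N$ ones with probability at least $15/16$. Fix such a sequence, and fix the player's own randomness.

Let $U_{\le m}=(u_1,\dots,u_m,0,\dots,0)$. Define a modified run in which each reply is computed from $U_{\le m}$, where $m$ is the number of ones seen so far, including the current round. Let $X_i$ be the set of points chosen in this run before the $i$-th one is seen. It has at most $3Q$ elements and is determined by $u_1,\dots,u_{i-1}$. Given these vectors, $u_i$ is uniform on the unit sphere of their orthogonal complement. Since $\|\pi(z)\|\le R$, the spherical cap bound~\cite[Lemma 2.2]{Ball} gives, for each $(z,w)\in X_i$,
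\[
\Prob\big(|\langle u_i,\pi(z)\rangle|\ge1/2\ \big|\ u_1,\dots,u_{i-1}\big)\le2e^{-(n_1-N)/(8R^2)}\le\frac1{24NQ}.
\]
Hence, with probability at least $7/8$, we have $|\langle u_i,\pi(z)\rangle|<1/2$ for all $i$ and all $(z,w)\in X_i$.

Assume this event. A point chosen after exactly $m$ ones belongs to $X_i$ for all $i>m$, so $U^\top\pi(z)\in O_m\subset O_{m+1}$. On $O_m$ we have $d(y)=d(y_{\le m})$. Together with Lemma~\ref{lem:layers}, this shows that, in a neighborhood of the point,
\[
M_U=M_{U_{\le m}}=M_{U_{\le m+1}},\qquad Z_U=Z_{U_{\le m+1}}.
\]
All replies of the modified run are therefore the true replies, and it coincides with the actual run. Since fewer than $N$ ones occur, all chosen points lie in $X_N$.
\end{proof}

\section{Case $\ft(x,\mu)=\E[f(x+\mu\zeta)]$}\label{sec:ball}
We now rescale $F_U$ and verify that its average over a ball satisfies all the assumptions. Let $\kappa_1=5\kappa_0$. Fix an integer $Q\ge2$, an accuracy $\eps>0$, and a threshold $\mu_0$ with
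\begin{equation}\label{eq:range}
(\kappa_1\eps/E_2)^{1/\gamma}\;\le\;\mu_0\;\le\;1.
\end{equation}
Set
\[
\tau=\frac{C_0}{16\kappa_0\eps},\qquad\lambda=\frac{\mu_0}\tau,\qquad p=\frac{32\kappa_0^2\eps^2(4\mu_0)^{2q}}{G^2}.
\]
Let $N$ be the largest power of two not exceeding
\[
\frac\Delta{4\kappa_0\eps\lambda}=\frac{\Delta C_0}{64\kappa_0^2\eps^2\mu_0},
\]
and put $\Gamma=4\kappa_0\eps S$. By~\eqref{eq:range}, $N=O(\eps^{-3/\gamma})$, and so $\Gamma=O(\eps^{1/4})$ uniformly in $\mu_0$. There is thus an $\eps_0>0$, depending only on the problem constants, such that for $\eps\le\eps_0$,
\begin{equation}\label{eq:small}
N\ge2,\qquad p\le1,\qquad\Gamma\le\min\Big\{C,\,C_1,\,\frac G2,\,\frac{C_0}4,\,\frac\Delta{4\delta}\Big\}.
\end{equation}
We assume $\eps\le\eps_0$ from now on. Then $\tau\ge S$, as Section~\ref{sec:chain} requires, and
\begin{equation}\label{eq:far}
\lambda\ell_r=\frac{\lambda N}S>\frac\Delta{2\Gamma}\ge2\delta.
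\end{equation}
Take $R=\max\{20\beta\ell_r,1/\lambda\}$, and take the least $n_1$ allowed by Lemma~\ref{lem:hide}. With $n=n_1+n_2$, take the least $n_2$ such that
\begin{equation}\label{eq:dim}
\nu:=2^{n_1}(2/3)^{n_2}\le\min\Big\{\mu_0^2,\frac1{16Q}\Big\},\qquad\sqrt{n_1/n}\le\frac{\eps\mu_0}{C_0}.
\end{equation}
For fixed problem constants, $n$ is at most a polynomial in $1/\eps$ times $\log Q$.

Let $\xi$ be a Bernoulli variable with mean $p$. Independently, let $\zeta=(\zeta_1,\zeta_2)\in\R^{n_1}\times\R^{n_2}$ be uniform in the unit ball of $\R^n$. For $U^\top U=I$ and $x=(z,w)$, define
\[
\hat f(x,\xi)=4\eps\lambda\Big(M_U-\frac\xi p\,\theta_0Z_U\Big)(x/\lambda),\qquad f(x)=\E[\hat f(x,\xi)]=4\eps\lambda F_U(x/\lambda).
\]
The smoothing function and its estimator are the usual ones:
\begin{equation}\label{eq:instance}
\ft(x,\mu)=\E[f(x+\mu\zeta)],\qquad g(x,(\xi,\zeta),\mu)=\nabla\hat f(x+\mu\zeta,\xi).
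\end{equation}
Lemma~\ref{lem:F} and our choices give $f(0)-\inf f\le\Delta$, $\|\nabla f\|\le\Gamma$, and
\begin{align}
\|\nabla^2f(z,w)\|&\le\frac{C_0}{4\max\{\mu_0,\|w\|\}}+\frac{C_0}4,\label{eq:hess}\\
\|\nabla f(z,w)-\nabla f(z,w')\|&\le4\kappa_0\eps\,(\|w-w'\|/\mu_0)^\gamma,\label{eq:hold}\\
\E[\|\nabla\hat f((z,w),\xi)\|^2]&\le\Gamma^2+\frac{G^2}{2(4\mu_0)^{2q}}\,\mathbf 1\{\|w\|<2\mu_0\}.\label{eq:mom}
\end{align}
For the last bound, we used that $\xi/p-1$ has mean zero and variance at most $1/p$.

\subsection{About smoothing}
Both the curvature and the noise are large only when $\|w\|$ is small. No choice of the query point keeps the perturbed point in that region.

\begin{lemma}\label{lem:ball}
For every $w\in\R^{n_2}$ and $\mu>0$, we have $\Prob(\|w+\mu\zeta_2\|\le\mu/2)\le\nu$.
\end{lemma}
\begin{proof}
The event confines $\zeta$ to a product of balls of radii $1$ and $1/2$ in $\R^{n_1}$ and $\R^{n_2}$. The unit ball of $\R^n$ contains the product of the centered balls of radii $1/2$ and $3/4$. The ratio of the volumes of these two products is $\nu$.
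\end{proof}

\begin{proposition}\label{prop:smoothing}
The function $\ft$ in~\eqref{eq:instance} satisfies Assumptions~\ref{as:acc} and~\ref{as:smooth}. Moreover,
\begin{equation}\label{eq:consistent}
\|\nabla_x\ft(x,\mu)-\nabla f(x)\|\le\kappa_1\eps\,(\mu/\mu_0)^\gamma\qquad\text{for all }x\text{ and }\mu\in(0,1],
\end{equation}
so Assumption~\ref{as:sub} holds with $y=x$.
\end{proposition}
\begin{proof}
Assumption~\ref{as:acc} holds because $f$ is $\Gamma$-Lipschitz and $\Gamma\le\min\{C,C_1\}$. Since $\nabla f$ is Lipschitz, the Hessian of $\ft$ is the average of the almost everywhere defined Hessian of $f$. By~\eqref{eq:hess}, Lemma~\ref{lem:ball}, and $\nu\le\mu_0$,
\[
\|\nabla_x^2\ft(x,\mu)\|\le\frac{C_0}{2\mu}+\frac{\nu C_0}{4\mu_0}+\frac{C_0}4\le\frac{C_0}\mu.
\]
This is Assumption~\ref{as:smooth}.

By~\eqref{eq:hess}, $\nabla f$ is $(C_0/\mu_0)$-Lipschitz. By symmetry, $\E[\|\zeta_1\|^2]\le n_1/n$. Perturbing $z$ and $w$ in turn, and using~\eqref{eq:hold} and~\eqref{eq:dim}, we obtain
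\[
\|\nabla_x\ft(x,\mu)-\nabla f(x)\|
\le\frac{C_0\mu}{\mu_0}\sqrt{\frac{n_1}n}+4\kappa_0\eps\Big(\frac\mu{\mu_0}\Big)^\gamma
\le\eps\mu+4\kappa_0\eps\Big(\frac\mu{\mu_0}\Big)^\gamma.
\]
This gives~\eqref{eq:consistent}, since $\mu\le(\mu/\mu_0)^\gamma$. By~\eqref{eq:range}, the right side of~\eqref{eq:consistent} is at most $E_2\mu^\gamma$.
\end{proof}

\subsection{About stochasticity}
The same lemma controls the second moment at coarse levels.

\begin{proposition}\label{prop:noise}
The estimator in~\eqref{eq:instance} satisfies Assumption~\ref{as:noise}.
\end{proposition}
\begin{proof}
Averaging over $\xi$ gives $\nabla f(x+\mu\zeta)$. Its mean is $\nabla_x\ft(x,\mu)$, because $\nabla f$ is bounded and continuous. If $\mu<4\mu_0$, then~\eqref{eq:mom} bounds the second moment by $\Gamma^2+G^2/(2\mu^{2q})$. If $\mu\ge4\mu_0$, then $\|w+\mu\zeta_2\|<2\mu_0$ has probability at most $\nu\le(4\mu_0)^{2q}$, and the bound is $\Gamma^2+G^2/2$. In both cases, $\Gamma\le G/2$ and $\mu\le1$ complete the proof.
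\end{proof}

\subsection{The optimal rate}
With all the assumptions verified, we can prove the lower bound.

\begin{theorem}[Lower bound in the non-convex case]\label{thm:lower}
There is $c>0$, depending only on $\gamma$, with the following property. Let $\eps\le\eps_0$, let $\mu_0$ satisfy~\eqref{eq:range}, and let $Q\ge2$. Consider a method that makes at most $Q$ calls, of which at most
\begin{equation}\label{eq:budget}
c\,\frac{\Delta C_0G^2}{\mu_0^{1+2q}\,\eps^4}
\end{equation}
have $\mu_k<4\mu_0$. Then there is an instance of the form~\eqref{eq:instance} on which, with probability at least $3/4$, all query points and the output satisfy $\Gd>\eps$. The instance satisfies Assumptions~\ref{as:noise}--\ref{as:sub} and~\eqref{eq:consistent}, and its dimension is at most $\operatorname{poly}(1/\eps)\log Q$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:smoothing} and~\ref{prop:noise}, every $U$ with orthonormal columns gives an admissible instance. Draw $U$ uniformly, and take $c=2^{-20}\kappa_0^{-4}$. By the definitions of $N$ and $p$, the number~\eqref{eq:budget} is at most $N/(16p)$.

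We turn the method into a player for Lemma~\ref{lem:hide}. Given a call $(x,\mu)$ with $x=(z,w)$, the player draws $\zeta$ and chooses the points $x/\lambda$ and $(x+\mu\zeta)/\lambda$. The round is charged if and only if $\mu<4\mu_0$. In a charged round, the player uses the coin as $\xi$. When $\xi=1$, computing $g$ also requires the value of $Z_U$ at the second point. We include this value in the reply. The proof of Lemma~\ref{lem:hide} is unchanged, since it shows that the true and modified functions agree in a neighborhood of each chosen point. The player can therefore pass the exact reply $g$ to the method.

In an uncharged round, the player passes $4\eps\nabla M_U((x+\mu\zeta)/\lambda)$. This equals $g$, whatever $\xi$ is, unless $\|w+\mu\zeta_2\|<2\mu_0$. By Lemma~\ref{lem:ball}, that event has conditional probability at most $\nu$. The simulated and actual runs can thus be coupled to agree with probability at least $1-Q\nu\ge15/16$. The player's final point is $\hat x/\lambda$.

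By Lemma~\ref{lem:hide}, with probability at least $3/4$, every query point and the output of the actual run satisfy $|\langle u_N,\pi(z/\lambda)\rangle|<1/2$. Let $x'=(z',w')$ be within distance $\delta$ of such a point. Since $\pi$ is $1$-Lipschitz, \eqref{eq:far} gives
\[
\langle u_N,\pi(z'/\lambda)\rangle\le\frac12+\frac\delta\lambda\le\ell_r.
\]
Lemma~\ref{lem:F}(d) yields $\|\nabla f(x')\|>\eps$. As $f$ is continuously differentiable, $\partial f(x')=\{\nabla f(x')\}$, and hence $\Gd>\eps$ at all these points. The probability bound holds on average over $U$, so it holds for some fixed $U$.
\end{proof}

Combining the theorem with Proposition~\ref{prop:upper} determines the complexity.

\begin{corollary}[Optimal complexity and rate]\label{cor:main}
For all sufficiently small $\eps$,
\[
\mathcal T(\eps)\;=\;\Theta\left(\frac{\Delta C_0G^2}{\eps^4}\Big(\frac{E_2}\eps\Big)^{(1+2q)/\gamma}\right),
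\]
with implied constants depending only on $\gamma$. For $q=\gamma=1$ and all sufficiently large $T$, the minimax value of $\E[\Gd(\hat x)^2]$ over methods with $T$ calls is
\[
\Theta\left(\Big(\frac{\Delta C_0G^2E_2^3}T\Big)^{2/7}\right),
\]
with absolute constants. The same lower bound holds for $\E[\min_{k\le T}\Gd(x_k)^2]$.
\end{corollary}
\begin{proof}
For the lower bound on $\mathcal T(\eps)$, apply Theorem~\ref{thm:lower} with $\mu_0=(\kappa_1\eps/E_2)^{1/\gamma}$. For the upper bound, apply Proposition~\ref{prop:upper} with $\mu=(\eps/(2E_2))^{1/\gamma}$ and $T=\lceil256\Delta C_0G^2\mu^{-1-2q}\eps^{-4}\rceil$. Then $\E[\|\nabla_x\ft(\hat x,\mu)\|^2]\le\eps^2/8$. By Markov's inequality, $\|\nabla_x\ft(\hat x,\mu)\|\le\eps/2$, and hence $\Gd(\hat x)\le\eps$, with probability at least $1/2$.

Now let $q=\gamma=1$. With $\mu_0=\kappa_1\eps/E_2$, choose $\eps$ so that~\eqref{eq:budget} equals $T$. On the instance of Theorem~\ref{thm:lower}, both expectations are at least $3\eps^2/4$. Conversely, Proposition~\ref{prop:upper} with $\mu=(\Delta C_0G^2/(E_2^4T))^{1/7}$ gives $\E[\Gd(\hat x)^2]\le6E_2^2\mu^2$.
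\end{proof}

The subgradients in~\cite[Corollary 3.3]{GTV} are taken within distance $E_1\mu_k\le E_1$ of the iterates. Choosing $\delta\ge E_1$, we see that no method improves the exponent $2/7$ in that result.

The theorem also applies when the goal is a small gradient of the smoothing function at a prescribed resolution. Assumption~\ref{as:sub} plays no role in this question.

\begin{corollary}[Gradients of the smoothing function]\label{cor:tradeoff}
For every $A\ge1$ there is $c_A>0$ such that the following holds for all sufficiently small $\eps$ and all $\bar\mu\in[\eps^A,c_A]$. Under Assumptions~\ref{as:noise}--\ref{as:smooth}, the dimension-free complexity of returning, with probability at least $1/2$, a pair $(x,\mu)$ with $\mu\le\bar\mu$ and $\|\nabla_x\ft(x,\mu)\|\le\eps$ is
\[
\Theta\big(\Delta C_0G^2\,\bar\mu^{-1-2q}\eps^{-4}\big).
\]
The implied constants depend only on $A$, and $c_A$ depends only on $A$ and $\Delta/C$.
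\end{corollary}
\begin{proof}
Take $\gamma=1/A$, $E_2=1$, and $c_A=\min\{(2\kappa_1)^{-A},\Delta/(2C)\}$. The upper bound follows from Proposition~\ref{prop:upper} and Markov's inequality. For the lower bound, apply Theorem~\ref{thm:lower} with accuracy $2\eps$ and $\mu_0=(2\kappa_1)^A\bar\mu$, which satisfies~\eqref{eq:range} for this accuracy. For $\mu\le\bar\mu$, the error in~\eqref{eq:consistent} is at most $\eps$. Hence $\|\nabla f(x)\|>2\eps$ implies $\|\nabla_x\ft(x,\mu)\|>\eps$.
\end{proof}

For $q=1$ and $\bar\mu=T^{-t}$ with $0<t<1/3$, the best squared gradient norm is therefore of order $T^{-(1-3t)/2}$. This is the curve approached by the schedules of~\cite[Corollary 3.1]{GTV} when the product of their parameters $b$ and $d$ decreases to $1$.

\section{Conclusions and future work}
In the general smoothing model of~\cite{GTV}, with $\mu\in(0,1]$ and unrestricted dimension, the non-convex exponent $2/7$ is optimal. For small $\eps$, SSG with a single well-chosen smoothing parameter attains the optimal complexity up to an absolute constant. Adapting the parameter or combining estimates from several levels cannot improve this order, even when the smoothing function is the average over a ball. A faster dimension-free rate requires additional assumptions, two of which are treated in Appendix~\ref{app}.

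The complexity in a fixed dimension is not determined by our argument. It would also be useful to know whether the bounds of Appendix~\ref{app} remain tight for the ball average and its usual estimator.

\appendix
\section{Rates under weak convexity and with variance reduction}\label{app}
In this appendix $q=\gamma=1$, and implied constants may depend on all the problem constants and on the constant $C_2$ below. The first additional assumption holds, for example, when a convex Lipschitz outer function is replaced by its Moreau envelope and composed with a map whose Jacobian is Lipschitz.

\begin{assumption}[Weak convexity]\label{as:weak}
There is a fixed $C_2>0$ such that $\ft(\cdot,\mu)+\frac{C_2}2\|\cdot\|^2$ is convex for all $\mu\in(0,1]$.
\end{assumption}

The second is the usual requirement for variance reduction.

\begin{assumption}[Mean-square smoothness]\label{as:mss}
For all $x,x'$ and $\mu\in(0,1]$,
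\[
\E[\|g(x,\xi,\mu)-g(x',\xi,\mu)\|^2]\le(C_0/\mu)^2\|x-x'\|^2.
\]
A call may evaluate $g(\cdot,\xi,\mu)$ at two points, both chosen before $\xi$ is drawn.
\end{assumption}

We use two published results. Let $h$ be continuously differentiable with $h(0)-\inf h\le D$. Suppose it has an unbiased gradient estimator with second moment at most $\sigma^2$, and let $\eps\le\sigma$.
\begin{enumerate}
\item[(i)] If $h$ is $C_2$-weakly convex, then $O(1+C_2D\sigma^2\eps^{-4})$ stochastic gradient steps give, with probability at least $1/2$, a point within distance $\eps/(2C_2)$ of a point where $\|\nabla h\|\le\eps$~\cite{DD}.
\item[(ii)] If the estimator is mean-square Lipschitz with constant $L$, then $O(DL\sigma\eps^{-3}+\sigma^2\eps^{-2})$ two-point calls give, with probability at least $1/2$, a point where $\|\nabla h\|\le\eps$~\cite{SPIDER}.
\end{enumerate}
Both are the published bounds in expectation combined with Markov's inequality.

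\begin{theorem}
Let Assumptions~\ref{as:noise}--\ref{as:sub} hold with $q=\gamma=1$. As $\eps\downarrow0$, the dimension-free complexity of achieving $\Prob(\Gd(\hat x)\le\eps)\ge1/2$ is $\Theta(\eps^{-6})$ if Assumption~\ref{as:weak} is added, and $\Theta(\eps^{-5})$ if Assumption~\ref{as:mss} is added.
\end{theorem}
\begin{proof}
For the upper bounds, apply (i) or (ii) with accuracy $\eps/2$ to $h=\ft(\cdot,\mu)$, where $\mu=\eps/(2E_2)$. For small $\eps$ we may take $D=2\Delta$, and both $\sigma$ and $L$ are of order $1/\eps$. Assumption~\ref{as:sub} then gives a subgradient of $f$ of norm at most $\eps$ within distance $O(\eps)$ of the output.

For the lower bounds, we switch off the layer $\Lambda_0$ directly, without convolution. In Section~\ref{sec:chain}, take $\tau=S$ and $R=20\beta\ell_r$, and restrict all functions to $w=0$. By Lemmas~\ref{lem:layers} and~\ref{lem:F}, the quantities $|Z_U|$, $\|\nabla Z_U\|$, $\|\nabla^2Z_U\|$, and $\|\nabla^2M_U\|$ are at most $\kappa$, and $\|\nabla M_U\|\le\kappa S$.

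For constants $A$ and $P$ chosen below, put $\mu_0=A\eps$ and $p=P\eps^4$. Take $\lambda=A\eps$ under Assumption~\ref{as:weak}, and $\lambda=1$ under Assumption~\ref{as:mss}. Let $N$ be the largest power of two not exceeding $\Delta/(4\kappa_0\eps\lambda)$. Define $f(z)=4\eps\lambda F_U(z/\lambda,0)$ and
\[
\hat f(z,\xi,\mu)=4\eps\lambda\Big(M_U(z/\lambda,0)-\frac\xi p\big(1-s(\mu/\mu_0)\big)Z_U(z/\lambda)\Big),
\]
where $\xi$ is Bernoulli with mean $p$. Let $\ft=\E[\hat f]$ and $g=\nabla_z\hat f$. Then $f(0)-\inf f\le\Delta$. In both cases $N=O(\eps^{-2})$, so $\eps S\to0$ and $\lambda\ell_r=\lambda N/S\to\infty$.

We have $\ft(z,\mu)-f(z)=4\eps\lambda s(\mu/\mu_0)Z_U(z/\lambda)$. Hence Assumption~\ref{as:acc} holds with both constants equal to $\kappa\lambda/A$, and Assumption~\ref{as:sub} holds with $y=x$ and constant $\kappa/A$. Also, $\nabla_z\ft(\cdot,\mu)$ is $(\kappa\eps/\lambda)$-Lipschitz for every $\mu$. The estimator is random only when $\mu<2\mu_0$, and then $\eps^2/p\le4A^2/(P\mu^2)$. Therefore
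\begin{align*}
\E[\|g(z,\xi,\mu)\|^2]&\le\kappa\Big((\eps S)^2+\frac{A^2}{P\mu^2}\Big),\\
\E[\|g(z,\xi,\mu)-g(z',\xi,\mu)\|^2]&\le\frac\kappa{\lambda^2}\Big(\eps^2+\frac{A^2}{P\mu^2}\Big)\|z-z'\|^2.
\end{align*}
Choose first $A$ and then $P$ sufficiently large. For all small $\eps$, we have $p\le1$, and Assumptions~\ref{as:noise}--\ref{as:sub} hold with the prescribed constants. When $\lambda=A\eps$, Assumption~\ref{as:weak} holds because $\kappa\eps/\lambda=\kappa/A\le C_2$. When $\lambda=1$, Assumption~\ref{as:mss} holds by the last display.

Each call can be simulated by one charged round of Lemma~\ref{lem:hide}. As in the last paragraph of the proof of Theorem~\ref{thm:lower}, a method with at most $N/(16p)$ calls has $\Gd(\hat x)>\eps$ with probability at least $13/16$ for some $U$. Finally, $N/p$ is of order $\eps^{-6}$ in the first case and $\eps^{-5}$ in the second.
\end{proof}

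\end{document}
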